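# Moving Envelopes: A Link Between Mean and Covariance That Changes the Rate of Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Envelope models reduce asymptotic variance by placing a regression slope in a reducing subspace of the error covariance matrix. We let the slope, the covariance matrix and the subspace all vary with $p$ predictors, and show that the gain is then in the rate of convergence. We assume fixed dimensions, a regular random design, sub-Gaussian errors, a mean of Hölder smoothness $s\ge2$, a covariance of smoothness $s-1$, and a gap between the eigenvalues on and off the subspace. Orthogonally to the unknown subspace, the mean can then be estimated uniformly at rate $n^{-1/2}$ if $p=1$, at rate $n^{-1/2}\log n$ if $p=2$, and at the classical rate for $p-2$ predictors if $p\ge3$. One explicit estimator achieves this without knowing the dimension of the subspace, and adapts to violations of the model. Its rates are minimax when that dimension is at least $p$. If the subspace is the tangent space, the same rates hold for the regression surface in Hausdorff distance, away from its edge. Under a latent-variable covariance structure with $s\ge4$, they hold for the entire mean function. For $p=1$, $s>2$, a nonvanishing slope and normal errors, we find the efficiency bound and attain it.

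**Key words and phrases:** Envelope models, heteroscedasticity, minimax rates, nonparametric regression, reducing subspaces, semiparametric efficiency.

## 1. Introduction

Consider the heteroscedastic multivariate regression model

$$Y=\mu(X)+\varepsilon,\qquad \mathrm E(\varepsilon\mid X)=0,\qquad \mathrm{Var}(\varepsilon\mid X=x)=\Sigma(x),\tag{1.1}$$

where $Y\in\mathbb R^r$, $X\in\mathcal X=[0,1]^p$, and both $\mu$ and $\Sigma$ are unknown. If $\mu$ has smoothness $s$, the minimax uniform error from $n$ observations has order

$$\bar\psi_n=(\log n/n)^{s/(2s+p)}$$

(Stone (1982)). We show that an envelope link between $\Sigma(x)$ and the slope $\beta(x)=D\mu(x)\in\mathbb R^{r\times p}$ improves on this. Under the smoothness and eigenvalue-gap conditions of Section 2, the error orthogonal to the envelope can be reduced to

$$\psi_n=\begin{cases}n^{-1/2},&p=1,\\ n^{-1/2}\log n,&p=2,\\ (\log n/n)^{s/(2s+p-2)},&p\ge3.\end{cases}\tag{1.2}$$

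### 1.1. Motivation

For constant $\beta$ and $\Sigma$, Cook, Li and Chiaromonte (2010), henceforth CLC, defined the envelope as the smallest reducing subspace of $\Sigma$ containing $\mathrm{span}(\beta)$. Variation inside it is called material, and variation orthogonal to it immaterial. Section 6.2 of their rejoinder leaves open what should be done when $\Sigma$, and with it the reducing subspace, depends on the predictors. Subsequent heteroscedastic and nonlinear envelopes use one subspace for all $x$ (Section 7.1). Such a subspace is all of $\mathbb R^r$ unless $\mu(\mathcal X)$ lies in an affine hyperplane.

A formula of CLC suggests that much is lost by holding the subspace still. With one predictor of variance $\sigma_X^2$, material variance $\sigma^2$ and immaterial variance $\sigma_0^2$, their equation (6.6) gives the efficiency in immaterial directions, relative to least squares, as

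$$1+\frac{(\sigma_0^2-\sigma^2)^2}{\sigma_X^2\sigma^2|\beta|^2}.\tag{1.3}$$

Nonparametric regression works in windows of shrinking width $h$, in which $\sigma_X^2$ has order $h^2$. Heuristically, a local envelope should therefore turn the usual variance $1/(nh^p)$ into $1/(nh^{p-2})$.

There are two obstacles. A moving envelope must itself be estimated nonparametrically, at a rate slower than (1.2). Also, as it turns, material error leaks into immaterial directions. We prove that neither obstacle affects the rate.

A nonlinear version of CLC's latent-variable example (1.3) gives a concrete instance. Suppose the error is $\beta(X)\epsilon+\epsilon_0$, where $\epsilon$ is a latent perturbation with covariance $\Delta$ and $\epsilon_0$ is independent isotropic noise. Then

$$\Sigma(x)=\beta(x)\Delta\beta(x)^T+\sigma^2(x)I_r,\tag{1.4}$$

and the envelope is the tangent space $\mathrm{span}\{\beta(x)\}$. Every smooth mean function is compatible with (1.4). The improvement thus comes from information in the residual covariance, and requires no simplicity of the mean.

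### 1.2. Outline

Section 2 defines the model and Section 3 the estimators. Section 4 gives upper and lower bounds. Section 5 treats efficiency with one predictor, and Section 6 interprets the results. Section 7 discusses related work and Section 8 concludes. Proofs are in the Supplement that follows the references.

### 1.3. Notation and definitions

We write $|\cdot|$ for the Euclidean or spectral norm, $\|\cdot\|$ for the supremum norm on $\mathcal X$, and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm. The Hölder space $C^t$ consists of functions whose derivatives of order $\lceil t\rceil-1$ are Hölder with exponent $t-\lceil t\rceil+1$. In particular, $C^1$ means Lipschitz. A dagger denotes the Moore–Penrose inverse.

The quantities $r,p,s,L,\delta$ are fixed. Constants in $\lesssim$ and $\asymp$ may depend on them and on fixed auxiliary functions. For random functions, $O_P$ refers to the supremum norm. Except in Section 5, it is uniform over the class of distributions in question.

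## 2. Moving Envelopes

We observe $n$ independent copies of $(X,Y)$. For $s\ge2$, let $\mathcal P$ be the class of distributions satisfying (1.1) and the following conditions.

1. $X$ has a density $f\ge1/L$ with $\|f\|_{C^1}\le L$.
2. $\|\mu\|_{C^s}\le L$, $\|\Sigma\|_{C^{s-1}}\le L$, and $\Sigma(x)\ge I_r/L$.
3. $\mathrm E\{\exp(|\varepsilon|^2/L^2)\mid X\}\le2$.

The covariance is given the smoothness of the slope, as in (1.4).

**Definition 2.1.** The *moving envelope* $\mathcal E(x)$ is the smallest reducing subspace of $\Sigma(x)$ that contains $\mathrm{span}\{\beta(x)\}$.

Some separation of eigenvalues is needed for this to be informative, because every subspace reduces $I_r$. Let $\lambda_1(x)\ge\dots\ge\lambda_r(x)$ be the eigenvalues of $\Sigma(x)$.

**Definition 2.2.** A set $J\subseteq\{1,\dots,r\}$ is *$\delta$-isolated* if $|\lambda_j(x)-\lambda_k(x)|\ge\delta$ for all $j\in J$, $k\notin J$ and $x\in\mathcal X$. Let $Q_J(x)$ be the projection onto the eigenvectors indexed by $J$, and let $P_J=I_r-Q_J$. The *defect* of $J$ is

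$$\rho_J=\|Q_J\beta\|_{C^{s-1}}.$$

An isolated spectral projection is a smooth function of the matrix. Hence $\|Q_J\|_{C^{s-1}}\lesssim1$ and $\rho_J\lesssim1$.

The *moving envelope model* asserts that $\rho_J=0$ for a nonempty $\delta$-isolated $J$. Equivalently, $\mathcal E(x)\subseteq\mathrm{span}\{P_J(x)\}$ for all $x$. This holds, with equality, whenever $\mathcal E(x)$ is a continuously varying proper subspace and the eigenvalues on and off it stay $\delta$ apart. The two groups of eigenvalues then cannot cross, so their index sets are constant.

## 3. Estimation

The CLC estimator projects the least squares slope onto an estimated envelope. We project a local slope in the same way, and then integrate it along line segments.

### 3.1. Preliminary results

Fix a smooth probability density $\varphi$ with compact support in $(0,1)^p$, and put $\ell=\lceil s\rceil-1$. Let $\{\pi_k\}$ be an orthonormal basis in $L^2(\varphi)$ for the polynomials of degree at most $\ell$. The function

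$$\theta(x,z)=\varphi(z)\sum_k\pi_k(x)\pi_k(z)$$

satisfies $\int\theta(x,z)\pi(z)\,dz=\pi(x)$ for every such polynomial $\pi$. For $0<a\le1$, a vector function $g$, and an $r\times p$ matrix function $G$, define

$$A_ag(x)=\int\theta(x,z)\,g\{x+a(z-x)\}\,dz,$$

$$\mathcal I_aG(x)=\int_0^a\!\!\int\theta(x,z)\,G\{x+\tau(z-x)\}(x-z)\,dz\,d\tau.$$

The following is a form of Sobolev's integral representation (see Brenner and Scott (2008, Chap. 4)).

**Lemma 3.1.** *For Lipschitz $g$,*

$$g=A_ag+\mathcal I_aDg.\tag{3.1}$$

*Moreover, $\|\mathcal I_aG\|\lesssim a^s\|G\|_{C^{s-1}}$, and for $1<t\le s$,*

$$\|A_ag-g\|+a\|D(A_ag-g)\|\lesssim a^t\|g\|_{C^t}.$$

### 3.2. Implementation

Choose $h\asymp(\log n/n)^{1/(2s+p-2)}$ with $1/h$ a power of two, and partition $\mathcal X$ into cubic cells of side $h$. Put

$$\mathcal A=\{1,\tfrac12,\tfrac14,\dots,h\},\qquad v_n(a)=\{\log(2/a)/(na^p)\}^{1/2}.$$

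Let $Z=(Y,YY^T)$ and $\nu(x)=\mathrm E(Z\mid X=x)$. Split the sample into equal halves $j=1,2$, discarding one observation if necessary.

**a.** In each cell, regress $Z$ on the polynomials of degree at most $\ell$, using half $j$. Call the fit $\tilde\nu_j=(\tilde m_j,\tilde M_j)$. Set

$$\tilde\Sigma_j=\tilde M_j-\tilde m_j\tilde m_j^T,\qquad \tilde\mu_j=A_h\tilde m_j,\qquad \tilde\mu=(\tilde\mu_1+\tilde\mu_2)/2.$$

**b.** For an index set $J$, let $\tilde Q_{J,j}$ be the corresponding spectral projection of $\tilde\Sigma_j$, and put

$$G_J=(\tilde Q_{J,1}D\tilde\mu_2+\tilde Q_{J,2}D\tilde\mu_1)/2.$$

If $J$ is known to have zero defect, stop and use

$$\hat\mu_J=\tilde\mu-\mathcal I_1G_J.\tag{3.2}$$

**c.** Otherwise, cut $\{1,\dots,r\}$ between $k$ and $k+1$ whenever the corresponding eigenvalues of $\tilde\Sigma_1(x)$ differ by at least $\delta/2$ for all $x$. For each resulting block $J'$, let $\hat a(J')$ minimize over $\mathcal A$ the criterion

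$$\mathrm{crit}(a)=C_0v_n(a)+\max_{a'\in\mathcal A,\ a'\le a}\big\{\|\mathcal I_{a'}G_{J'}-\mathcal I_aG_{J'}\|-C_0v_n(a')-C_0v_n(a)\big\}_+.$$

Here $C_0$ is a sufficiently large constant depending only on $r,p,s,L,\delta,\varphi$.

**d.** Summing over the blocks, set

$$\hat\mu=\tilde\mu-\sum_{J'}\tilde Q_{J',1}\,\mathcal I_{\hat a(J')}G_{J'}.$$

Ties and singular fits may be resolved in any measurable way. No Grassmann optimization is needed. Step b uses cross-fitting as in Schick (1986), and step c is a selection rule of the type introduced by Goldenshluger and Lepski (2011).

## 4. Rates of Convergence

### 4.1. Immaterial directions

Define

$$R_n(\rho)=\psi_n+\rho^{p/(2s+p)}\left\{\frac{\log(2+n\rho^2)}n\right\}^{s/(2s+p)}.$$

Thus $R_n(0)=\psi_n$ and $R_n(1)\asymp\bar\psi_n$.

**Theorem 4.1.** *Let $s\ge2$. Uniformly over $\mathcal P$ and over all $\delta$-isolated sets $J$,*

$$\|Q_J(\hat\mu-\mu)\|=O_P\{R_n(\rho_J)\}.$$

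*In particular, $\|\hat\mu-\mu\|=O_P(\bar\psi_n)$ throughout $\mathcal P$. If $\rho_J=0$, the estimator (3.2) satisfies*

$$\hat\mu_J-\mu=P_J(\tilde\mu-\mu)+O_P(\psi_n).\tag{4.1}$$

The estimator $\hat\mu$ uses neither $J$ nor $\rho_J$. The next theorem shows that knowing them would not improve its rate, even by a logarithm.

**Theorem 4.2.** *Let $s\ge2$ and $1\le|J|\le r-p$, and let $L$ be sufficiently large in terms of $r,p,s,\delta$. There is a $c_0>0$ such that, for all large $n$ and all $\rho\in[0,1]$,*

$$\inf_{\mu^\circ}\ \sup\ \Pr\{\|Q_J(\mu^\circ-\mu)\|\ge c_0R_n(\rho)\}\ge c_0.$$

*The infimum is over all estimators. The supremum is over distributions in $\mathcal P$ with uniform $X$ and normal errors for which $J$ is $\delta$-isolated and $\rho_J\le\rho$.*

Under the model, the immaterial error of an existing smoother can be removed while its material error is retained.

**Corollary 4.1.** *Let $J$ be $\delta$-isolated with $\rho_J=0$, and let $\mu^\circ$ be any estimator with $\|\mu^\circ-\mu\|=O_P(h)$. Then $\mu^*=\mu^\circ+\tilde Q_{J,1}(\hat\mu_J-\mu^\circ)$ satisfies*

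$$\mu^*-\mu=P_J(\mu^\circ-\mu)+O_P(\psi_n).$$

The hypothesis holds for every estimator attaining $\bar\psi_n$.

### 4.2. The regression surface

When the envelope is the tangent space, material error moves a fitted point along the surface $\mathcal M=\mu(\mathcal X)$, to first order. The surface itself therefore inherits the fast rate.

Fix $0<\epsilon\le1/8$. For a set $\mathcal M'\subset\mathbb R^r$, let $d_\epsilon(\mathcal M',\mathcal M)$ be the supremum of $\mathrm{dist}(y,\mathcal M)+\mathrm{dist}(y,\mathcal M')$ over those $y\in\mathcal M\cup\mathcal M'$ at distance at least $\epsilon$ from the edge $\mu(\partial\mathcal X)$. This is the Hausdorff distance away from the edge.

**Theorem 4.3.** *Let $s\ge2$ and $|J|=r-p\ge1$. Consider the distributions in $\mathcal P$ for which $J$ is $\delta$-isolated, $\rho_J=0$, and all $p$ singular values of $\beta(x)$ are at least $1/L$. On this class,*

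$$d_\epsilon\{\hat\mu_J(\mathcal X),\mathcal M\}=O_P(\psi_n).$$

*For large $L$ this rate is minimax. If the condition $\rho_J=0$ is dropped, no estimator has a uniform rate faster than $\bar\psi_n$.*

For example, a regression curve with a Lipschitz, nonvanishing slope is root-$n$ estimable when its tangent is an isolated eigenvector of the error covariance.

### 4.3. The entire mean function

The general model allows a fixed envelope with an arbitrary mean inside it, so it cannot improve the rate in material directions. Model (1.4) can, because there $\Sigma(x)$ also reflects the length of the slope.

For $\nu=(m,M)$, write $\Sigma_\nu=M-mm^T$, and let $\sigma_\nu^2$ be the average of its $r-p$ smallest eigenvalues. Define

$$H(\beta,\nu)=\beta^\dagger(\Sigma_\nu-\sigma_\nu^2I_r)\beta^{\dagger T},\qquad \tilde H=H(D\tilde\mu,\tilde\nu_1),\qquad \hat\Delta=\int\varphi\tilde H.$$

Under (1.4), $H\{\beta(x),\nu(x)\}$ is the constant $\Delta$, so fluctuations in $\tilde H$ reveal the tangential error of $\tilde\mu$. For a symmetric matrix function $S$, put

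$$T_\Delta S(x)=\frac\Delta2\int_0^1\!\!\int\nabla\varphi(z)\,(x-z)^T\Delta^{-1}S\{x+\tau(z-x)\}\Delta^{-1}(x-z)\,dz\,d\tau.$$

**Theorem 4.4.** *Let $s\ge4$ and $r>p$. Consider the distributions in $\mathcal P$ that satisfy (1.4) with $\sigma^2(\cdot)$ and the constant matrix $\Delta$ unknown, $I_p/L\le\Delta\le LI_p$, and all $p$ singular values of $\beta(x)$ at least $1/L$. With $J=\{p+1,\dots,r\}$, the estimator*

$$\hat\mu_{\rm lat}=\hat\mu_J-(D\tilde\mu)\,T_{\hat\Delta}(\hat\Delta-\tilde H)$$

*satisfies $\|\hat\mu_{\rm lat}-\mu\|=O_P(\psi_n)$. For large $L$ this rate is minimax.*

## 5. Asymptotic Variances

Let $p=1$ and $s>2$. Fix a distribution in $\mathcal P$ with a nonempty $\delta$-isolated $J$, $\rho_J=0$, and $\beta(x)\ne0$ for all $x$. We drop the subscript $J$, and primes denote derivatives.

Obtain semi-orthogonal bases $\Gamma(x)$ and $\Gamma_0(x)$ for the ranges of $P(x)$ and $Q(x)$ from the transport equations $\Gamma'=P'\Gamma$ and $\Gamma_0'=Q'\Gamma_0$ of Kato (1950). These imply $Q\Gamma_0'=0$. In the notation of CLC, let $\eta=\Gamma^T\beta$, $\Omega=\Gamma^T\Sigma\Gamma$ and $\Omega_0=\Gamma_0^T\Sigma\Gamma_0$. Define the positive definite matrix functions

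$$F=\Omega\otimes\Omega_0^{-1}+\Omega^{-1}\otimes\Omega_0-2I,\qquad \Upsilon=(\eta^T\otimes I)F^{-1}(\eta\otimes I),$$

$$V=(\Upsilon+\Gamma_0'^T\Sigma\Gamma_0')/f,\qquad B=f\,\Omega_0^{-1}.\tag{5.1}$$

Let $\mathcal K$ be the reproducing kernel of the Sobolev space $H^1([0,1];\mathbb R^{|J|})$ under the norm

$$\|v\|_*^2=\int_0^1(v'^TV^{-1}v'+v^TBv).$$

Equivalently, $\mathcal K$ is the Neumann Green's function of $v\mapsto-(V^{-1}v')'+Bv$.

To construct an estimator, set aside $\lfloor n/\log n\rfloor$ observations. From them, compute a continuous, uniformly consistent estimator of $f$, and the smoothed fit $\bar\nu=A_{\bar h}\tilde\nu_1$, where $\bar h$ is the bandwidth for that sample size. Substitution gives estimators $\bar\Gamma_0$, $\bar V$ and $\bar B$. Compute $\tilde\mu$ and $G$ from the remaining observations, and set $\hat\mu_{\rm eff}=\tilde\mu-\bar\Gamma_0\hat v$, where $\hat v$ minimizes

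$$\int_0^1\big\{(v'-\bar\Gamma_0^TG)^T\bar V^{-1}(v'-\bar\Gamma_0^TG)+v^T\bar Bv\big\}.\tag{5.2}$$

**Theorem 5.1.** *Assume the conditions of this section.*

1. *If $P\varepsilon$ and $Q\varepsilon$ are independent given $X$, then $\sqrt n\,\Gamma_0^T(\hat\mu_{\rm eff}-\mu)$ converges weakly, in the supremum norm, to a centered Gaussian process with covariance $\mathcal K$.*
2. *Suppose the errors are normal. Fix $x_0$ and hold $\Gamma_0(x_0)$ at its true value. Consider normal submodels that keep $\rho_J=0$ and along which $(\mu,\Sigma)$ is differentiable in $C^s\times C^{s-1}$. Then $\Gamma_0(x_0)^T\hat\mu_{\rm eff}(x_0)$ is a regular estimator of $\Gamma_0(x_0)^T\mu(x_0)$. The limit law of every regular estimator is a convolution of $N\{0,\mathcal K(x_0,x_0)\}$ with another distribution.*

## 6. Interpretations

The two terms of $V$ are the two obstacles mentioned in Section 1.1. The matrix $\Upsilon$ is the cost of learning the envelope from the residuals. It is the cost term in CLC's equation (5.7), in the coordinates $\Gamma_0$, with the predictor variance set to zero. The term $\Gamma_0'^T\Sigma\Gamma_0'$ is the cost of turning, and vanishes for a fixed envelope.

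Consider a plane curve with uniform design, constant speed $|\beta|$, constant turning rate $\omega=|\Gamma_0'|$, and constant $\Omega=\sigma^2$ and $\Omega_0=\sigma_0^2$. Put

$$\kappa^2=\frac V{\sigma_0^2}=\frac{\sigma^2|\beta|^2}{(\sigma_0^2-\sigma^2)^2}+\frac{\omega^2\sigma^2}{\sigma_0^2}.$$

The $k$th orthonormal cosine coefficient of the limit process has variance $\sigma_0^2/(1+\pi^2k^2/\kappa^2)$. When $\omega=0$, the denominator is exactly (1.3), with $(\pi k)^{-2}$ in place of $\sigma_X^2$. The envelope gain is thus earned at every frequency, and grows fast enough to make the variances summable:

$$\int_0^1\mathcal K(x,x)\,dx=\frac{\sigma_0^2}2(1+\kappa\coth\kappa).$$

For a semicircle with $|\beta|=\sigma=1$, $\omega=\pi$ and $\sigma_0=3$, this is about $1.17\sigma_0^2$. Least squares applied to a mean known to be linear gives $2\sigma_0^2$.

In their discussion of CLC, He and Zhou asked whether enveloping is essentially shrinkage, and objected that an exact envelope is a knife-edge assumption. In the present setting, Theorem 4.2 with $\rho=1$ shows that no method improves the minimax rate without the link. Theorem 4.1 shows that the benefit fades continuously as the link fails. A small fixed defect multiplies the classical error bound by a factor of order $\rho^{p/(2s+p)}$.

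## 7. Relationships with Other Theory and Methods

### 7.1. Fixed envelopes

The closest envelope models are those of Su and Cook (2013) for groups with unequal covariance matrices, Zhang, Lee and Shao (2020) for nonlinear heteroscedastic regression, Franks (2020) for covariance regression, and Jacobson (2025) for nonparametric means. Each uses a subspace that does not depend on $x$, so that the immaterial part of the mean is constant. Here every fixed linear combination of the responses may have a nonconstant, nonparametric mean.

### 7.2. Regression with derivative data

Observed derivatives are known to improve nonparametric rates. Hall and Yatchew (2007) obtained root-$n$ consistency in one dimension. Dai and Chien (2017) and Dai (2022) derived rates for functional ANOVA models, including a logarithmic loss in two dimensions. Combining positions with measured normals is also familiar in computer graphics (Nehab et al. (2005)).

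The benefit of integrating a noisy derivative comes from that literature. In (1.1), however, no derivative or normal is observed. Lemma A.2 shows that the envelope link supplies an adequate substitute.

### 7.3. Covariances determined by slopes

Structures like (1.4) appear as differential correlations in neuroscience (Moreno-Bote et al. (2014)), as linearized input noise (McHutchon and Rasmussen (2011)), and in the use of local covariances to recover a metric (Singer and Coifman (2008)). Theorem 4.4 concerns (1.4) itself, and not the errors-in-variables model that it approximates. Its proof inverts a symmetric gradient by an integral representation of the kind studied by Reshetnyak (1970).

## 8. Conclusions

With fixed dimensions, sufficient smoothness and an eigenvalue gap, a moving envelope removes two dimensions from the estimation of the immaterial part of a regression function. The gain extends to the regression surface when the envelope is tangent, and to the entire mean under (1.4) with $s\ge4$. We have not treated eigenvalue crossings, smoothness below two, or growing $r$. The estimators use $s$, although for $p\le2$ and zero defect the choice $s=2$ already gives the optimal rate in Theorems 4.1 and 4.3.

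# Supplement

Throughout, $n$ is large. The choice of $h$ and the condition $s\ge2$ give

$$\frac{\log n}{nh^p}\asymp h^{2s-2}\le h^s\lesssim\psi_n\lesssim h^{s-1},\qquad \bar\psi_n\lesssim h.$$

## A. The pilot estimators

Call $\vartheta(x,z)$ a *kernel* if it is smooth and vanishes for $z$ outside the support of $\varphi$. Define $A_\tau^\vartheta$ like $A_\tau$, with $\vartheta$ in place of $\theta$. Then

$$A_\tau^\vartheta g(x)=\int_{\mathcal X}\vartheta_\tau(x,y)g(y)\,dy,\qquad \vartheta_\tau(x,y)=\tau^{-p}\vartheta\{x,x+(y-x)/\tau\}.$$

The function $\vartheta_\tau$ vanishes unless $|x-y|\le\tau\sqrt p$, and its derivatives of order $m$ are $O(\tau^{-p-m})$. In particular, $A_\tau^\vartheta$ and $\tau DA_\tau^\vartheta$ are bounded on $L^\infty$ and, by Schur's test, on $L^2$, uniformly in $\tau$.

**Proof of Lemma 3.1.** Integrate

$$g(x)-g\{x+a(z-x)\}=\int_0^aDg\{x+\tau(z-x)\}(x-z)\,d\tau,$$

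which holds for almost every $z$, against $\theta(x,z)$. This gives (3.1).

In $\mathcal I_aG$, replace $G$ by its Taylor polynomial of degree $\ell-1$ at $x$. After multiplication by $x-z$, this is a polynomial in $z$ of degree at most $\ell$ that vanishes at $z=x$, so it contributes zero. The remainder contributes $O(a^s\|G\|_{C^{s-1}})$.

Finally, $A_a$ reproduces polynomials of degree at most $\ell$. Subtract the Taylor polynomial of $g$ at the point of evaluation, and apply the kernel bounds to the remainder. ∎

Let $\Pi$ be the projection in $L^2(f)$ onto the piecewise polynomials of step a. On each cell choose a vector $U$ of $L^2(f)$-orthonormal basis polynomials, so that $|U|\lesssim h^{-p/2}$. The kernel of $\Pi$ is $K(x,y)=U(x)^TU(y)$ when $x$ and $y$ share a cell, and is zero otherwise. Put

$$b=\Pi\nu-\nu,\qquad \xi_j(x)=\frac2n\sum_{i\in\text{half }j}K(x,X_i)\{Z_i-\Pi\nu(X_i)\}.$$

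The summands are centered. Since $\Pi$ is bounded on $L^\infty$, we have $\|b\|\lesssim h^{s-1}$, and the $Y$-component of $b$ is $O(h^s)$. Let $\zeta_j$ be $A_h$ applied to the $Y$-component of $\xi_j$. Write $e_j=\tilde\mu_j-\mu$ and $e=\tilde\mu-\mu$.

**Lemma A.1.** *There are events $\mathcal G_j$, determined by half $j$ and with probability tending to one uniformly over $\mathcal P$, on which*

$$\tilde\nu_j-\nu=b+\xi_j+O(h^s),\qquad e_j=\zeta_j+O(h^s),\qquad De_j=D\zeta_j+O(h^{s-1}),$$

*and $\|\xi_j\|+\|\zeta_j\|+h\|D\zeta_j\|\lesssim h^{s-1}$. Moreover, each of $\xi=\xi_j,\ \zeta_j,\ hD\zeta_j$ satisfies*

$$\Big(\mathrm E\Big|\int k\xi\Big|^q\Big)^{1/q}\lesssim\|k\|_2\sqrt{q/n}\tag{A.1}$$

*for every deterministic $k\in L^2$ and $2\le q\le nh^p$.*

**Proof.** Work with one coordinate of $Z$, which is uniformly sub-exponential given $X$. Let $\mathbb P_j$ denote the average over half $j$. On a cell,

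$$\tilde\nu_j-\Pi\nu=U^T(\mathbb P_jUU^T)^{-1}\,\mathbb P_j\{U(Z-\Pi\nu)\}.$$

By Bernstein's inequality and a union bound, with probability tending to one all cells satisfy

$$|\mathbb P_jUU^T-I|\lesssim h^{s-1},\qquad |\mathbb P_j\{U(Z-\Pi\nu)\}|\lesssim(\log n/n)^{1/2}.$$

Call this event $\mathcal G_j$. On it, $\|\xi_j\|\lesssim h^{s-1}$, and replacing the inverse by $I$ costs $O(h^{2s-2})$. The statements about $e_j$ and $\zeta_j$ follow by applying $A_h$ and Lemma 3.1.

Next, $\int k\xi_j=\mathbb P_j\{\bar k(X)(Z-\Pi\nu)\}$, where $\bar k=\Pi(k/f)$. We have $\|\bar k\|_2\lesssim\|k\|_2$ and $\|\bar k\|\lesssim h^{-p/2}\|k\|_2$. The moment form of Bernstein's inequality bounds the left side of (A.1) by a constant times

$$\|k\|_2\{\sqrt{q/n}+q/(nh^{p/2})\}.$$

This proves (A.1) for $\xi_j$. The other two cases follow because $A_h$ and $hDA_h$ are bounded on $L^2$. ∎

From now on, $O(\cdot)$ applied to a random function denotes a supremum-norm bound on $\mathcal G=\mathcal G_1\cap\mathcal G_2$. We use three terms.

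- A random function $\xi$ is *white* if it is $O(h^{s-1})$ and $1_{\mathcal G}\xi$ satisfies (A.1).
- A deterministic function $g$ is *oscillating* if $\|g\|\lesssim h^{s-1}$ and $|\int_c\pi g|\lesssim h^{s+p}\sup_c|\pi|$ for every cell $c$ and every affine $\pi$.
- A *noise field* is the sum of a white function, an oscillating function, and an $O(h^s)$ term.

Whiteness is preserved by sums and by multiplication by bounded deterministic functions. If $\Lambda$ is deterministic and $\|\Lambda\|_{C^1}\lesssim1$, then $\Lambda b$ is oscillating. Indeed, $\int_c\pi bf=0$ because $\ell\ge1$, and $\Lambda/f$ varies by $O(h)$ on $c$. Consequently,

$$\Lambda(\tilde\nu_j-\nu)\ \text{ is a noise field.}\tag{A.2}$$

The next lemma is the main step. When the defect is zero, it says that the observable function $G_J$ is the derivative of the pilot's own immaterial error, up to a noise field.

**Lemma A.2.** *If $J$ is $\delta/4$-isolated and $w_J=Q_Je$, then*

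$$G_J=Dw_J+Q_J\beta+N_J,$$

*where $N_J$ is a noise field. Also, $w_J$ is a white function plus $O(h^s)$.*

**Proof.** Drop the subscript $J$. Let $(DQ)e_2$ denote the matrix with columns $(\partial_kQ)e_2$. The product rule gives

$$\tilde Q_1D\tilde\mu_2=D(Qe_2)+Q\beta+(\tilde Q_1-Q)\beta-(DQ)e_2+(\tilde Q_1-Q)De_2.\tag{A.3}$$

We show that each of the last three terms is a noise field.

By isolation, $Q$ is a smooth function of $\nu$, with bounded derivatives on a fixed neighborhood of its values. Thus $(\tilde Q_1-Q)\beta$ is a linear function of $\tilde\nu_1-\nu$ with Lipschitz coefficients, plus $O(h^{2s-2})$. Now apply (A.2).

The term $(DQ)e_2$ is white plus $O(h^s)$, since $DQ$ is bounded.

The last term equals

$$h^{s-2}\,\{h^{1-s}(\tilde Q_1-Q)\}\,(hD\zeta_2)+O(h^{2s-2}).\tag{A.4}$$

The factor in braces depends only on half 1 and is bounded on $\mathcal G_1$. Applying (A.1) conditionally on that half shows that the leading term is $h^{s-2}$ times a white function.

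Exchange the halves and average. The statement about $w_J$ follows from Lemma A.1. ∎

## B. Integrating a noise field

**Lemma B.1.** *For any kernel $\vartheta$ and noise field $N$,*

$$\|A_1^\vartheta N\|+\max_{a\in\mathcal A}\Big\|\int_0^aA_\tau^\vartheta N\,d\tau\Big\|=O_P(\psi_n).\tag{B.1}$$

*If $\xi$ is white and $C_0$ is large enough, then*

$$\max_{a\in\mathcal A}\{\|A_a\xi\|-C_0v_n(a)\}_+=O_P(n^{-1/2}).\tag{B.2}$$

**Proof.** We first bound averages of a white $\xi$. Morrey's inequality on subcubes of side $\tau$, followed by Jensen's inequality, gives

$$\|g\|\le C\tau^{-p/q}(\|g\|_{L^q}+\tau\|Dg\|_{L^q}),\qquad q\ge2p,$$

with $C$ independent of $q$ and $\tau$. Take $g=A_\tau^\vartheta\xi$, $h\le\tau\le1$ and $q=4p\log(2/\tau)$. Then $\tau^{-p/q}$ is bounded and $q\le nh^p$. The kernels of $g(x)$ and $\tau Dg(x)$ have $L^2$ norm $O(\tau^{-p/2})$. By Fubini's theorem and (A.1),

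$$\{\mathrm E(1_{\mathcal G}\|A_\tau^\vartheta\xi\|^q)\}^{1/q}\le C_1v_n(\tau).\tag{B.3}$$

The inequality $(x-t)_+\le x^q/t^{q-1}$ now yields

$$\mathrm E\big[1_{\mathcal G}\{\|A_\tau\xi\|-3C_1v_n(\tau)\}_+\big]\lesssim v_n(\tau)3^{-q}\lesssim v_n(\tau)\tau^{4p}.$$

Summing over $\tau\in\mathcal A$ proves (B.2).

We turn to (B.1). The range $\tau<h$ contributes $O(h^s)$, because $N=O(h^{s-1})$. The $O(h^s)$ part of $N$ also contributes $O(h^s)$.

Let $g$ be oscillating and $\tau\ge h$. The support of $\vartheta_\tau(x,\cdot)$ meets $O\{(\tau/h)^p\}$ cells, and on each of them this function is affine up to $O(h^2\tau^{-p-2})$. Hence

$$\|A_\tau^\vartheta g\|\lesssim h^s+h^{s+1}/\tau^2.$$

Both the value at $\tau=1$ and the integral over $[h,1]$ are $O(h^s)$.

It remains to treat the white part $\xi$. By (B.3), $\|A_1^\vartheta\xi\|=O_P(n^{-1/2})$, and

$$\mathrm E\Big(1_{\mathcal G}\int_h^1\|A_\tau^\vartheta\xi\|\,d\tau\Big)\lesssim\int_h^1v_n(\tau)\,d\tau.$$

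The right side is $O(n^{-1/2})$ when $p=1$, and $O\{hv_n(h)\}=O(h^s)$ when $p\ge3$.

For $p=2$ we integrate before taking the supremum. The kernel $k(y)=\int_h^a\vartheta_\tau(x,y)\,d\tau$ satisfies $|k(y)|\lesssim(h+|x-y|)^{-1}$, so $\|k\|_2^2\lesssim\log n$. Apply (A.1) with $q=\log n$ to every $a\in\mathcal A$ and every $x$ in a grid of mesh $1/n$. There are polynomially many such pairs, so the maximum is $O_P(n^{-1/2}\log n)$. On $\mathcal G$, the integral is Lipschitz in $x$ with constant $O\{h^{s-1}\log(1/h)\}=O(1)$. The bound therefore extends to all $x$. ∎

## C. Upper bounds

**Proof of Theorem 4.1.** For any $\delta/4$-isolated $J$, Lemma A.2 and (3.1) give

$$\mathcal I_aG_J-w_J=-A_aw_J+\mathcal I_a(Q_J\beta)+\mathcal I_aN_J.$$

The operator $\mathcal I_a$ is a finite sum of operators of the form in (B.1). By Lemmas 3.1 and B.1,

$$\|\mathcal I_aG_J-w_J\|\le C_0v_n(a)+C\rho_Ja^s+\Xi,\qquad a\in\mathcal A,\tag{C.1}$$

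where $\Xi=O_P(\psi_n)$. As there are at most $2^r$ index sets, one $\Xi$ serves for all of them. Taking $a=1$ and $\rho_J=0$ proves (4.1).

On $\mathcal G$, Weyl's inequality shows that every block $J'$ of step c is $\delta/4$-isolated, and that every $\delta$-isolated set is a union of blocks. For a block $J'$, (C.1) implies

$$\mathrm{crit}(a)\le C_0v_n(a)+2C\rho_{J'}a^s+2\Xi.$$

By the definition of the criterion,

$$\|\mathcal I_{\hat a}G_{J'}-\mathcal I_aG_{J'}\|\le\mathrm{crit}(\hat a)+\mathrm{crit}(a)\le2\,\mathrm{crit}(a).$$

For $\rho=\rho_{J'}$, take $a=1$ if $n\rho^2<1$. Otherwise take a dyadic $a\le1$ with

$$a\asymp\{\log(2+n\rho^2)/(n\rho^2)\}^{1/(2s+p)}.\tag{C.2}$$

This value exceeds $h$ because $\rho\lesssim1$. It makes both $\rho a^s$ and $v_n(a)$ comparable to the second term of $R_n(\rho)$. Writing $\hat w_{J'}=\mathcal I_{\hat a}G_{J'}$, we obtain

$$\|\hat w_{J'}-w_{J'}\|\lesssim R_n(\rho_{J'})+\Xi.$$

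The projections $\tilde Q_{J',1}$ sum to $I_r$, so

$$\hat\mu-\mu=\sum_{J'}\tilde Q_{J',1}(w_{J'}-\hat w_{J'})+\sum_{J'}(\tilde Q_{J',1}-Q_{J'})P_{J'}e.$$

The second sum is $O(h^{2s-2})$. Multiply the first by $Q_J$. If $J'\subseteq J$, then $Q_{J'}\beta=Q_{J'}Q_J\beta$, so $\rho_{J'}\lesssim\rho_J$ and the term is $O_P\{R_n(\rho_J)\}$. If $J'$ is disjoint from $J$, then $Q_J\tilde Q_{J',1}=O(h^{s-1})$, and the term is $O_P(h^{s-1}\bar\psi_n)=O_P(h^s)$. This proves the main bound. The bound on $\|\hat\mu-\mu\|$ is the case $J=\{1,\dots,r\}$. ∎

**Proof of Corollary 4.1.** We have

$$\mu^*-\mu=P_J(\mu^\circ-\mu)+Q_J(\hat\mu_J-\mu)+(\tilde Q_{J,1}-Q_J)(\hat\mu_J-\mu^\circ).$$

The second term is $O_P(\psi_n)$ by (4.1), and the third is $O_P(h^{s-1}\cdot h)$. ∎

**Proof of the upper bound in Theorem 4.3.** Here $P_J=\beta\beta^\dagger$. The function $t=\beta^\dagger(\hat\mu_J-\mu)$ is $O_P(h^{s-1})$. It is continuous, because $\mathcal I_1$ maps bounded functions to continuous ones. By (4.1) and Taylor's theorem,

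$$\hat\mu_J(x)=\mu\{x+t(x)\}+O_P(\psi_n+h^{2s-2}),\tag{C.3}$$

uniformly over those $x$ with $x+t(x)\in\mathcal X$.

With probability tending to one, whenever $\mu(x)$ or $\hat\mu_J(x)$ is at least $\epsilon$ from the edge, $x$ is at least a fixed multiple of $\epsilon$ from $\partial\mathcal X$. So (C.3) bounds the distance from such a point $\hat\mu_J(x)$ to $\mathcal M$.

Conversely, let $\mu(x_0)$ be at least $\epsilon$ from the edge. The map $x\mapsto x_0-t(x)$ sends the closed ball of radius $\|t\|$ about $x_0$ into itself. Brouwer's theorem gives an $x$ with $x+t(x)=x_0$, and (C.3) applies again. ∎

**Proof of the upper bound in Theorem 4.4.** The set $J$ is $L^{-3}$-isolated and has zero defect. Put $t=\beta^\dagger e$ and $S=(Dt)\Delta+\Delta(Dt)^T$. Then $t$ is a noise field, $S=O(h^{s-2})$, and (4.1) reads

$$\hat\mu_J-\mu=\beta t+O_P(\psi_n).$$

Differentiating $\beta^\dagger\beta=I_p$ shows that the derivative of $H$ in its first argument, at the truth and in the direction $De$, is $-\beta^\dagger(De)\Delta-\Delta(\beta^\dagger De)^T$. Also $\beta^\dagger De=Dt-(D\beta^\dagger)e$. The second-order Taylor remainder of $H$ is $O(h^{2s-4})$, which is $O(h^s)$ because $s\ge4$. With (A.2), this gives

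$$\tilde H=\Delta-S+N$$

for a noise field $N$. Integrating $\int\varphi S$ by parts and applying (B.1) to $t$ and $N$ yields $\hat\Delta-\Delta=O_P(\psi_n)$.

Along a segment,

$$(x-z)^T\Delta^{-1}\{t(x)-t(z)\}=\tfrac12\int_0^1(x-z)^T\Delta^{-1}S\{x+\tau(z-x)\}\Delta^{-1}(x-z)\,d\tau.$$

Multiply by $\Delta\nabla\varphi(z)$ and integrate. Since $\int\nabla\varphi(z)(x-z)^Tdz=I_p$,

$$t(x)=T_\Delta S(x)+\Delta\int\nabla\varphi(z)(x-z)^T\Delta^{-1}t(z)\,dz.$$

By (B.1), the last term and $T_\Delta N$ are both $O_P(\psi_n)$. On $L^\infty$, the operator $T_\Delta$ is bounded and $T_{\hat\Delta}-T_\Delta$ has norm $O_P(\psi_n)$. Therefore

$$\hat t:=T_{\hat\Delta}(\hat\Delta-\tilde H)=t+O_P(\psi_n).$$

Finally,

$$\hat\mu_{\rm lat}-\mu=\beta(t-\hat t)-(De)\hat t+O_P(\psi_n)=O_P(\psi_n+h^{2s-3})=O_P(\psi_n).\qquad∎$$

## D. Lower bounds

We use the following consequence of Theorems 2.2 and 2.5 of Tsybakov (2009). Suppose $M\ge1$ distributions each have Kullback–Leibler divergence at most $c_1\log(M+1)$ from a further distribution, where $c_1$ is a small absolute constant. Then every test among these $M+1$ hypotheses has maximal error probability bounded below by a positive absolute constant.

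**Proof of Theorem 4.2.** Take uniform $X$ and normal errors. Let $\Sigma_0$ be diagonal with eigenvalues $1+(r-j)\delta$, $j=1,\dots,r$. Let $\Gamma$ consist of $p$ orthonormal eigenvectors with indices outside $J$, and let $\gamma_0$ be a unit eigenvector with index in $J$. For a scalar function $g$ with small $C^s$ norm, set

$$\mu_g(x)=\Gamma x+\gamma_0g(x).$$

We pair this mean with two covariance functions.

*Rotating covariance.* Let $T=I_r+\gamma_0\nabla g^T\Gamma^T-\Gamma\nabla g\,\gamma_0^T$, let $O=T(T^TT)^{-1/2}$, and put $\Sigma_g=O\Sigma_0O^T$. We have $T\Gamma=D\mu_g$, and

$$T^TT=I_r+|\nabla g|^2\gamma_0\gamma_0^T+\Gamma\nabla g\nabla g^T\Gamma^T$$

preserves $\mathrm{span}(\Gamma)$. Hence the orthogonal matrix $O$ maps $\mathrm{span}(\Gamma)$ onto $\mathrm{span}(D\mu_g)$, and $\rho_J=0$. Since $O$ is a smooth function of $\nabla g$, the divergence of the sample from that with $g=0$ is at most $Cn\int(g^2+|\nabla g|^2)$.

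*Fixed covariance.* With $\Sigma=\Sigma_0$, we have $\rho_J\lesssim\|g\|_{C^s}$, and the divergence is at most $Cn\int g^2$.

For large $L$, both families lie in $\mathcal P$, and $J$ is $\delta$-isolated.

Let $\chi$ be smooth with values in $[0,1]$, equal to one for $|x|\le1/4$ and zero for $|x|\ge1/2$. For a dyadic $a$, divide $\mathcal X$ into $M=a^{-p}$ cubes with centers $x_k$. The hypotheses are $g_0=0$ and the translates $g_k$, to these centers, of a bump of height $\alpha$ that is flat at its center and supported in its cube. At every center, $Q_J$ is the same under all hypotheses and has $\gamma_0$ in its range. An estimator with loss below $\alpha/2$ therefore identifies the hypothesis. It remains to choose the bumps, with $c$ a small constant.

1. For $p=1$, use the rotating family with $a=1$ and bump $\alpha\chi$, where $\alpha=cn^{-1/2}$. The divergence is $O(c^2)$.

2. For $p\ge3$, use the rotating family with $a=h$ and bump $\alpha\chi(\cdot/h)$, where $\alpha=ch^s$. The $C^s$ norm is $O(c)$, and the divergence is $O(c^2nh^{2s+p-2})=O(c^2\log M)$.

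3. For $p=2$, use the rotating family with $m=\lfloor(\log_2n)/(8s)\rfloor$, $a=2^{-m}$, and bump
$$cn^{-1/2}\sum_{k=m+1}^{2m}\chi(2^kx).$$
Its height is $\alpha=cmn^{-1/2}\asymp\psi_n$, and its $C^s$ norm is $O(n^{-1/4})$. The gradients of the summands are supported on disjoint annuli and have equal $L^2$ norms. The divergence is thus $O(c^2m+c^2m^24^{-m})=O(c^2\log M)$.

4. For the second term of $R_n(\rho)$, we may assume $n\rho^2\ge1$, since otherwise that term is $O(n^{-1/2})$. Use the fixed-covariance family, with $a$ from (C.2) and bump $c\rho a^s\chi(\cdot/a)$. Then $\rho_J\le\rho$, the height has the required order, and the divergence is $O(c^2n\rho^2a^{2s+p})=O\{c^2\log(M+1)\}$.

The larger of the two resulting lower bounds is comparable to $R_n(\rho)$. ∎

**Proof of the lower bounds in Theorems 4.3 and 4.4.** For Theorem 4.4, use bumps 1–3 with $\Sigma_g=D\mu_gD\mu_g^T+I_r$. The same divergence bound holds, and all singular values of $D\mu_g$ are at least one.

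For Theorem 4.3, retain only the centers in $[1/4,3/4]^p$. The surfaces are graphs of slope at most one with a common edge. For any two of them, one has an apex at distance at least $\alpha/\sqrt2$ from the other surface and at least $1/4$ from the edge. For large $n$, no set can therefore have $d_\epsilon$ below $\alpha/4$ from both. Bumps 1–3 give the lower bound $\psi_n$. Bump 4 with $\rho=1$ gives $\bar\psi_n$ when the link is dropped. ∎

## E. Proof of Theorem 5.1

**The held-out estimators.** Lemmas 3.1 and A.1 give

$$\|\bar\nu-\nu\|=O_P(\bar h^{s-1})=o_P(n^{-1/4}),\qquad \|\bar\nu'-\nu'\|=O_P(\bar h^{s-2})=o_P(1).$$

The estimator does not depend on the choice of initial basis, so we may suppose that $\bar\Gamma_0(0)\to\Gamma_0(0)$. Then $\bar\Gamma_0$, $\bar\Gamma_0'$, $\bar V$ and $\bar B$ are uniformly consistent. By conditioning on the held-out data and passing to subsequences, we treat them as deterministic convergent sequences. The remaining sample size is $n\{1+o(1)\}$, and we denote it by $n$.

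**The driving processes.** Put $v=\bar\Gamma_0^TQe$. By Lemma A.2,

$$\bar\Gamma_0^TG=v'+N_1,\qquad N_1=\bar\Gamma_0^TN-\bar\Gamma_0'^TQe.$$

Define $W_1(x)=\sqrt n\int_0^xN_1$ and $W_2(x)=\sqrt n\int_0^x\bar Bv$.

The oscillating and $O(h^s)$ parts contribute $O(\sqrt n\,h^s)=o(1)$, uniformly in $x$. For a white $\xi$, (A.1) gives

$$\mathrm E\Big(1_{\mathcal G}\Big|\sqrt n\int_x^y\xi\Big|^4\Big)\lesssim|x-y|^2,$$

so $(W_1,W_2)$ is tight. The term (A.4) is negligible because $s>2$. So is $\bar\Gamma_0'^TQe$, because $\bar\Gamma_0'^TQ\to0$ uniformly.

For a symmetric matrix $S$, let $\Theta(S)$ solve $\Theta\Omega-\Omega_0\Theta=\Gamma_0^TS\Gamma$. Differentiating the invariant subspace equation shows that a perturbation $S$ of $\Sigma$ changes $\Gamma_0^TQ\Gamma$, with the bases held fixed, by $-\Theta(S)$ to first order. The linearization of $(m,M)\mapsto M-mm^T$ sends $Z-\nu(X)$ to $\varepsilon\varepsilon^T-\Sigma(X)$, and $\Theta(\Sigma)=0$.

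For fixed $k\in L^2$, we have $\Pi(k/f)\to k/f$ and $A_h^*k\to k$ in $L^2$, where $A_h^*$ is the adjoint. Both limits are immediate for continuous compactly supported $k$, and they extend by uniform boundedness. Also $\|\Pi\nu-\nu\|\to0$. Comparing variances of centered sums in (A.3) therefore gives, for $k\in L^2$,

$$\begin{aligned}\int k^TdW_1&=-n^{-1/2}\sum_ik^T\{\Theta(\varepsilon_i\varepsilon_i^T)\eta+\Gamma_0'^T\varepsilon_i\}/f+o_P(1),\\ \int k^TdW_2&=n^{-1/2}\sum_ik^T\Omega_0^{-1}\Gamma_0^T\varepsilon_i+o_P(1),\end{aligned}\tag{E.1}$$

with all functions in the sums evaluated at $X_i$.

The vector $\Theta(\varepsilon\varepsilon^T)\eta$ is bilinear in $(P\varepsilon,Q\varepsilon)$. The vector $\Gamma_0'^T\varepsilon$ is linear in $P\varepsilon$, and $\Gamma_0^T\varepsilon$ is linear in $Q\varepsilon$. By conditional independence the three are conditionally uncorrelated, and

$$\mathrm{Var}\{\mathrm{vec}\,\Theta(\varepsilon\varepsilon^T)\mid X\}=(\Omega\otimes I-I\otimes\Omega_0)^{-2}(\Omega\otimes\Omega_0)=F^{-1}.$$

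Thus $W_1$ and $W_2$ converge jointly to independent continuous Gaussian martingales with variances $\int_0^xV$ and $\int_0^xB$.

**The limit.** Let $d=\sqrt n(\hat v-v)$ and $y=\bar V^{-1}(d'-W_1')$. The Euler equations for (5.2) are

$$d(x)=d(0)+W_1(x)+\int_0^x\bar Vy,\qquad y(x)=W_2(x)+\int_0^x\bar Bd,\qquad y(1)=0.$$

A solution of the homogeneous system satisfies $\int(d^T\bar Bd+y^T\bar Vy)=[y^Td]_0^1=0$, and so vanishes. By variation of constants, the system has a unique solution for continuous inputs. That solution is jointly continuous in $(W_1,W_2,\bar V,\bar B)$ in the supremum norm. We may therefore replace $(\bar V,\bar B)$ by $(V,B)$ at a cost of $o_P(1)$.

After this replacement, take a vector $a$ and put $z=\mathcal K(\cdot,x_0)a$. Integration by parts gives

$$a^Td(x_0)=\langle d,z\rangle_*=\int z'^TV^{-1}dW_1-\int z^TdW_2.\tag{E.2}$$

Since $V^{-1}z'$ and $z$ have bounded variation, the equality of the outer expressions extends to all continuous inputs. For the Gaussian limits, the covariance of two such expressions is $\langle z,\tilde z\rangle_*$. Hence $d$ converges to a centered Gaussian process with covariance $\mathcal K$.

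With $\bar Q=\bar\Gamma_0\bar\Gamma_0^T$,

$$\sqrt n\,\Gamma_0^T(\hat\mu_{\rm eff}-\mu)=\sqrt n\,\Gamma_0^TQ(I_r-\bar Q)Qe-\Gamma_0^T\bar\Gamma_0d.$$

The first term is $o_P(1)$, because $Q(I_r-\bar Q)Q=Q(Q-\bar Q)^2Q=o_P(n^{-1/2})$. Also $\Gamma_0^T\bar\Gamma_0\to I$. This proves part 1.

**Regularity.** By (E.1) and (E.2), the estimator of $a^T\Gamma_0(x_0)^T\mu(x_0)$ has influence function

$$z'^TV^{-1}\{\Theta(\varepsilon\varepsilon^T)\eta+\Gamma_0'^T\varepsilon\}/f+z^T\Omega_0^{-1}\Gamma_0^T\varepsilon.$$

Consider a submodel along which $(\mu,\Sigma)$ has derivative $(g,S)$. Its score has conditional covariances $g$ and $S$ with $\varepsilon$ and $\varepsilon\varepsilon^T$. Differentiating $Q\beta=0$ gives $\Gamma_0^Tg'=\Theta(S)\eta$. The covariance of the score with the influence function is therefore

$$\langle z,\Gamma_0^Tg\rangle_*=a^T\Gamma_0(x_0)^Tg(x_0),$$

which is the derivative of the parameter. Regularity follows from Le Cam's third lemma.

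**The information bound.** For a smooth $g:[0,1]\to\mathbb R^r$, let $\Theta_g(x)$ minimize $\mathrm{vec}(\Theta)^TF\,\mathrm{vec}(\Theta)$ subject to $\Theta\eta=\Gamma_0^Tg'$. The minimizer is linear in $g$ and belongs to $C^{s-1}$, and the minimum is $g'^T\Gamma_0\Upsilon^{-1}\Gamma_0^Tg'$. Define

$$O_t=\exp\{t(\Gamma_0\Theta_g\Gamma^T-\Gamma\Theta_g^T\Gamma_0^T)\},\qquad \Sigma_t=O_t\Sigma O_t^T,$$

$$\mu_t(x)=\mu(0)+tg(0)+\int_0^xO_t(\beta+tPg').$$

This submodel has zero defect, and its mean has derivative $g$ at $t=0$. The covariance contributes $\mathrm{vec}(\Theta_g)^TF\,\mathrm{vec}(\Theta_g)$ to the conditional Fisher information. Writing $v=\Gamma_0^Tg$ and $m=Pg$, the total information is

$$\int f\,\big\{v^T\Omega_0^{-1}v+m^T\Sigma^{-1}m+(v'-\Gamma_0'^Tm)^T\Upsilon^{-1}(v'-\Gamma_0'^Tm)\big\}.$$

This expression is continuous in $(v,m)\in H^1\times L^2$. Pairs arising from smooth $g$ are dense among those with $Pm=m$. Minimizing pointwise over $m$ gives $\|v\|_*^2$, by (5.1).

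The scores of these submodels form a linear space. For such a space, the convolution theorem (van der Vaart (1998, Theorem 25.20)) states that the limit law of every regular estimator has a centered normal factor. Its variance in direction $a$ is the supremum of the squared derivative of the parameter divided by the information. Here that supremum is

$$\sup_{v\ne0}\frac{\{a^Tv(x_0)\}^2}{\|v\|_*^2}=a^T\mathcal K(x_0,x_0)a.$$

This proves part 2. ∎
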